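# The exact regret bound for turn-based stochastic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the optimal instance dependent regret when control of a Markov decision process is shared with an adversary. In a finite turn-based stochastic game with average rewards, the best regret that a consistent learner can guarantee against adaptive opponents is $K(M)\log T+o(\log T)$. The constant is a maximum of Boone–Maillard programs, one for each communicating decision process in which the opponent can confine the play at no loss. In particular, a fixed positional opponent is already the worst one. The result holds for every instance, without ergodicity, resets or uniqueness of optimal strategies, and it covers structured classes given by polynomial constraints. The learner need not know which actions its opponent is willing to use: it can be safe against all opponents and still learn the best response to a positional one at the optimal one-player rate. For game trees the constant has a closed form, which in uniform trees involves only the square root of the number of leaves.

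## 1 Introduction

This paper is about learning an unknown stochastic game in which each state is controlled either by the learner or by an arbitrary opponent. We work with average rewards in the instance dependent regime, and we look for the exact constant in front of $\log T$.

**Regret minimization with an opponent.** Boone and Maillard (2025) proved that consistent learners suffer a regret of at least $K\log T$ in a communicating Markov decision process (MDP). Here $K$ is the least cost of an invariant measure that gathers enough information. Boone (2025) attained this bound by steering the visits along such a measure.

This theory presupposes that the learner alone decides where the process goes. An opponent who knows the game removes that power. She can keep optimal regions out of sight, divert an excursion after it has been paid for, reveal a new reply late, or lose on purpose so that the learner misjudges the value. The learner can then neither choose its exploration measure nor estimate the whole model.

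**Contribution.** We show that none of this helps the opponent at first order. Call *trap* a communicating MDP in which she can confine the play by fixing one action per state. Let $K(M)$ be the largest exploration cost among the traps that concede no more than the value.

1. A positional opponent forces every consistent learner to pay $K(M)\log T$ (Theorem 1).
2. One learner pays $K(M)\log T+o(\log T)$ on every instance, uniformly over adaptive opponents (Theorem 2). This is the main result.
3. The opponent's set of actions may itself be unknown. The learner then competes with the value of the game restricted to that set (Corollary 9).

The one-player case contains the bound of Boone and Maillard, its tightness, and the extension to weakly communicating MDPs that they conjectured. Rewards take finitely many values throughout, and we make no claim of computational efficiency.

**Previous work on regret lower bounds.** Exact constants are known for bandits (Lai and Robbins, 1985), ergodic MDPs (Burnetas and Katehakis, 1997; Graves and Lai, 1997), communicating MDPs (the two papers above) and general decision problems with independent rounds (Dong and Ma, 2023). None of these models has an adversary. We know of no published exact constant against an adaptive opponent, even for games with one move per player.

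**Related work on learning in games.** Sublinear regret with respect to the value of an average reward game was obtained by Wei, Hong and Lu (2017), Jafarnia-Jahromi, Jain and Nayyar (2021) and Cravic, Gast and Gaujal (2023). Dou et al. (2021) give gap dependent logarithmic bounds for Q-learning in episodic and discounted turn-based games. For matrix games, Maiti, Jamieson and Ratliff (2023) and Zhang (2026) prove polylogarithmic regret with respect to the mixed value. The closest result is the logarithmic bound of Ito et al. (2026) for the pure maximin value of a matrix, which we improve in Section 6.3.

Several of our tools are borrowed:

- The split into known and unknown pairs is that of R-max (Brafman and Tennenholtz, 2002).
- Exponential weights over alternative models are in the spirit of Blackwell (1956) and Degenne, Shao and Koolen (2020).
- Testing with a fallback appears in Lattimore and Szepesvári (2017) and Dong and Ma (2023).
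- That knowing the value makes exploitation cheap is known for bandits (Bubeck, Perchet and Rigollet, 2013).

**Outline of the paper.** Section 2 fixes the setting and Section 3 explains the ideas informally. The lower bound is proved in Section 4 and attained in Section 5. Section 6 treats MDPs, unknown opponents and game trees. Four auxiliary results are proved in Appendix A.

## 2 Preliminaries: Formal setup and notations

**General notations.** We write $\|\cdot\|$ for the $\ell_1$ norm and $\mu\cdot f$ for the scalar product. For a probability vector $p$ and a non-negative vector $q$, let
$$\mathrm{KL}(p\|q):=\sum_{y:\,p(y)>0}p(y)\log\frac{p(y)}{q(y)}\in(-\infty,\infty].$$
For fixed $p$, this is a continuous function of $q$. The Bernoulli divergence is denoted $\mathrm{kl}$.

### 2.1 Turn-based games in average reward

The finite state space $\mathcal S$ is split between the learner and the opponent, and $\mathcal X$ is the finite set of state-action pairs $x=(s,a)$. Rewards lie in a finite set $\mathcal R\subset[0,1]$, and $\mathcal Y:=\mathcal R\times\mathcal S$ is the set of outcomes.

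A **game** is a family $M=(M_x)_{x\in\mathcal X}$ of probability vectors on $\mathcal Y$. At the opponent's states we also allow $M_x=0$, which means that $x$ is not **available**. Every state keeps at least one available pair.

At step $t$, the owner of $S_t$ picks an available pair $X_t$ at that state, and $Y_t=(R_t,S_{t+1})$ is drawn from $M_{X_t}$. Both players observe $X_t$ and $Y_t$. We write $r(x)$ for the mean reward and $p(x)$ for the law of the next state. A strategy is **positional** if it fixes one action per state.

Let $\|M-M'\|:=\max_x\|M_x-M'_x\|$. Two families at distance less than $1$ have the same available pairs.

**Definition 1 (Traps).** A non-empty set $\mathcal D$ of available pairs, with states $\mathcal S(\mathcal D)$, is a **trap** if:

1. it contains all pairs at the learner's states of $\mathcal S(\mathcal D)$, and exactly one pair at each of the opponent's;
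2. its pairs only lead to $\mathcal S(\mathcal D)$;
3. the MDP formed by its pairs is communicating.

Let $\mathrm{Inv}(\mathcal D)$ be the cone of all $\mu\in\mathbb R_+^{\mathcal D}$ such that $\sum_x\mu(x)p(s|x)=\sum_a\mu(s,a)$ for every $s$. For a reward function $f$ on available pairs, set
$$g_{\mathcal D}(f):=\max\{\mu\cdot f:\mu\in\mathrm{Inv}(\mathcal D),\ \|\mu\|=1\},\qquad v(M,f):=\min_{\mathcal D\text{ trap}}g_{\mathcal D}(f).$$
The first quantity is the optimal gain of the trap (Puterman, 1994). The **value** of $M$ is $v(M):=v(M,r)$.

**Definition 2 (Plans).** A **plan** of **level** $w$ for $f$ is a positional strategy $\pi$ of the learner together with a function $h:\mathcal S\to\mathbb R$ such that
$$f(x)+p(x)h\ \ge\ h(s)+w \tag{1}$$
for every pair $x=(s,a)$ that is chosen by $\pi$ or available to the opponent. The plan has **height** $H$ if $0\le h\le H$.

If $0\le h\le H$, then moving $M_x$ by $d$ in norm moves $r(x)+p(x)h$ by at most $(1+H)d$. We use this freely. The next lemma is a form of the classical positional determinacy of these games.

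**Lemma 1.** *There is a plan of level $v(M,f)$ for $f$, and none of higher level. Moreover, $v(M)$ is the smallest mean-payoff value of $M$ over initial states.*

**Lemma 2.** *For every game $M$ there are $C,\gamma>0$ such that, for every set $\mathcal X'$ of available pairs:*

*(a) if the inequalities (1) for $x\in\mathcal X'$ have a solution $h$, they have one with $0\le h\le C\max_x|f(x)-w|$;*

*(b) if $f=r$ and they have a solution for $w=v(M)-\gamma$, they have one for $w=v(M)$.*

Both lemmas are proved in Appendix A. The following one converts (1) into a bound on rewards.

**Lemma 3.** *Consider the steps between two bounded stopping times, and let $f,h,w,\mathcal X'$ be determined at the first one. Assume that $0\le h\le H$, that (1) holds on $\mathcal X'$, and that $w-f\le2$ elsewhere. Then, conditionally on the past,*
$$\mathbb E\sum_t\big(w-f(X_t)\big)\le H+(H+2)\,\mathbb E\,\#\{t:X_t\notin\mathcal X'\}.$$

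*Proof.* We have $w-f(X_t)\le p(X_t)h-h(S_t)+(H+2)\mathbf 1\{X_t\notin\mathcal X'\}$. By optional stopping, $p(X_t)h$ may be replaced by $h(S_{t+1})$ in expectation, and the sum telescopes. ∎

### 2.2 Learning and regret

A **learner** $\Lambda$ is a strategy that may depend on a class $\mathcal M$ of games, but not on the true game. An **opponent** is any history dependent randomized strategy. She may depend on $M$, on $\Lambda$ and on the horizon.

**Definition 3 (Regret and consistency).** The **regret** is
$$\mathrm{Reg}(T;M,\Lambda):=\sup\ \mathbb E\sum_{t=1}^{\tau}\big(v(M)-R_t\big),$$
where the supremum is over initial states, opponents and stopping times $\tau\le T$. The learner is **consistent** on $\mathcal M$ if $\mathrm{Reg}(T;M,\Lambda)=o(T^a)$ for all $a>0$ and $M\in\mathcal M$.

The stopping time lets us dispense with connectivity assumptions. Under the usual assumption of the field it plays no role, and Definition 3 gives the standard worst-case regret.

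**Lemma 4.** *If the mean-payoff value of $M$ does not depend on the initial state, then imposing $\tau=T$ changes the regret by $O(1)$.*

Our upper bound requires some regularity of the class.

**Definition 4 (Tame classes).** A class is **tame** if $\mathcal M=\mathcal G\cap\mathcal O$, where $\mathcal O$ is an open subset of the space of games, and $\mathcal G$ is a set of families of probability or zero vectors of one of two kinds:

- a product $\prod_x\mathcal G_x$ of arbitrary sets;
- a compact semi-algebraic set.

Small perturbations can only enlarge supports. Hence communicating MDPs, weakly communicating MDPs, and games where the learner can force a visit to any state all form open sets. Finite horizon games played repeatedly form a product set. Lemma 4 applies in all these cases. Finite classes, shared parameters, and linear or Lipschitz constraints are semi-algebraic.

Tameness is used through the following property, proved with Lemma 4 in Appendix A.

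**Lemma 5 (Patching).** *Let $M\in\mathcal G$ and $\emptyset\ne\mathcal X'\subseteq\mathcal X$. There are $c,\alpha>0$ such that every $M'\in\mathcal G$ is within distance $c\max_{x\in\mathcal X'}\|M'_x-M_x\|^\alpha$ of an element of $\mathcal G$ that equals $M$ on $\mathcal X'$.*

## 3 Main ideas and concepts behind the exact bound

This section is informal. As a running example, the learner picks a row, the opponent answers with a column, and the reward is Bernoulli with the mean below. The value of a round is $0.5$.

| | $b_1$ | $b_2$ | $b_3$ |
|---|---|---|---|
| $a_1$ | 0.5 | 0.5 | 0.5 |
| $a_2$ | 0.1 | 0.4 | 0.9 |

### 3.1 Exploration: Evidence from different refutations adds up

The learner must rule out that $a_2$ is the better row. If the opponent always answers $b_1$, this costs $0.4/\mathrm{kl}(0.1,0.5)\approx1.09$ per unit of $\log T$. If she always answers $b_2$, it costs about $4.97$. The weakest refutation is therefore the most expensive.

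A learner that tests each entry separately can be made to pay both amounts. But $a_2$ is better only if *both* entries exceed $0.5$, so samples of either count against the same hypothesis. Pooling them turns the sum into a maximum. Kaufmann, Koolen and Garivier (2018) pool evidence in this way when the sampling is under the learner's control.

### 3.2 Navigation: Information is treated as a reward

In a general game, the learner must move before it knows which trap it is in. It cannot pick the exploration measure of the right trap in advance.

We therefore put weights on the alternative games and add $\kappa$ times the weighted information to the reward. If $\kappa>K(M)$, the modified reward has a gain above $v(M)$ in *each* trap. By Lemma 1, a *single* plan then achieves this against all opponents. Under that plan, regret is incurred only in exchange for information, at a price of at most $\kappa$ per unit.

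### 3.3 Obstruction: Hiding the value has a price

The learner cannot estimate the model, so it only certifies an upper bound on the value. Given a tight upper bound, it can exploit at negligible cost, with no further exploration.

The opponent can spoil the certificate. In the example she may keep answering $b_3$, which reveals nothing against $a_2$. Doing so hands the learner more than the value. We choose the lengths of the phases so that this surplus exceeds all the damage that a loose certificate causes later.

## 4 An asymptotic regret lower bound

Fix $M\in\mathcal M$ and write $v=v(M)$. A trap is **optimal** if $g_{\mathcal D}(r)=v$. In an optimal trap, the **cost** $\mu\cdot(v-r)$ of an invariant measure is non-negative. The set $\mathcal D_{\rm opt}$ of **optimal pairs** is the union of the supports of the measures of cost zero. Write $\mathrm{KL}_x(M\|M^\dagger):=\mathrm{KL}(M_x\|M^\dagger_x)$.

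**Definition 5 (Confusing games).** A game $M^\dagger\in\mathcal M$ is **confusing** for $\mathcal D$ if $\mathrm{KL}_x(M\|M^\dagger)<\infty$ on $\mathcal D$, if $M^\dagger=M$ on $\mathcal D_{\rm opt}$, and if $v(M^\dagger)>v(M)$.

Define
$$K_{\mathcal D}(M):=\inf\Big\{\mu\cdot(v-r):\ \mu\in\mathrm{Inv}(\mathcal D),\ \ \sum_{x\in\mathcal D}\mu(x)\mathrm{KL}_x(M\|M^\dagger)\ge1\text{ for all confusing }M^\dagger\Big\},$$
$$K(M):=\max_{\mathcal D\text{ optimal trap}}K_{\mathcal D}(M)\in[0,\infty]. \tag{2}$$
We write $K(M;\mathcal M)$ when the class matters.

**Theorem 1 (Regret lower bound).** *Let $\Lambda$ be consistent on an arbitrary class $\mathcal M$, let $M\in\mathcal M$, and let $\mathcal D$ be an optimal trap. Starting in $\mathcal D$, against a positional opponent who plays the pairs of $\mathcal D$,*
$$\liminf_{T\to\infty}\frac1{\log T}\,\mathbb E\sum_{t=1}^T(v-R_t)\ge K_{\mathcal D}(M).$$
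*In particular, $\liminf_T\mathrm{Reg}(T;M,\Lambda)/\log T\ge K(M)$.*

**Outline of the section.** The proof has a navigation step and an exploration step, like that of Boone and Maillard. Their theorem does not apply directly: in a confusing game the positional opponent may play badly, and the learner need not be consistent for the MDP that she induces.

Let $N_T(x)$ be the expected number of plays of $x$ in the first $T$ steps, and let $\rho_T:=N_T\cdot(v-r)$. We may assume that $\ell:=\liminf\rho_T/\log T<\infty$, and we restrict $T$ to a sequence along which $\ell$ is the limit.

### 4.1 Navigation: Extracting an invariant measure

The vector $N_T$ is supported on $\mathcal D$ and satisfies each invariance equation up to an error of $1$. By Hoffman's bound (Appendix A), it lies within $O(1)$ of $\mathrm{Inv}(\mathcal D)$.

This cone has finitely many generators. Those of cost zero are supported on $\mathcal D_{\rm opt}$, and the others have positive cost. Hence
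$$N_T=\nu^0_T+\nu_T+O(1), \tag{3}$$
where $\nu_T^0$ is supported on $\mathcal D_{\rm opt}$, and $\nu_T\in\mathrm{Inv}(\mathcal D)$ has cost $\rho_T+O(1)$ and norm at most a constant times its cost.

It follows that the expected number of plays outside $\mathcal D_{\rm opt}$ is $O(\log T)$. Along a subsequence, $\nu_T/\log T$ converges to some $\mu\in\mathrm{Inv}(\mathcal D)$ of cost $\ell$.

### 4.2 Exploration: Rejecting confusing games

It remains to show that $\mu$ is feasible. Let $M^\dagger$ be confusing, with value $v^\dagger>v$. The pairs of $\mathcal D$ are available in $M^\dagger$, so the opponent can play them there too. Outside $\mathcal S(\mathcal D)$ she plays arbitrarily.

Let $n:=\lceil\log^2T\rceil$. Let $\tau$ be the step of the $n$-th play outside $\mathcal D_{\rm opt}$, capped at $T$. By Markov's inequality, $\mathbb P_M(\tau=T)\to1$.

Since $g_{\mathcal D}(r)=v$, linear programming duality gives $h$ with $r(x)+p(x)h\le h(s)+v$ on $\mathcal D$. On $\mathcal D_{\rm opt}$, this inequality also holds in $M^\dagger$. Lemma 3, applied in $M^\dagger$ with signs reversed, gives $\mathbb E_{M^\dagger}\sum_{t\le\tau}(R_t-v)\le O(n)$. Therefore
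$$\mathrm{Reg}(T;M^\dagger,\Lambda)\ge(v^\dagger-v)\,T\,\mathbb P_{M^\dagger}(\tau=T)-O(n),$$
and consistency yields $\mathbb P_{M^\dagger}(\tau=T)\le T^{-1+o(1)}$. The chain rule and the data processing inequality give
$$\sum_xN_T(x)\mathrm{KL}_x(M\|M^\dagger)\ge\mathbb P_M(\tau=T)\log\frac1{\mathbb P_{M^\dagger}(\tau=T)}-\log2\ge(1-o(1))\log T.$$
The divergences are finite on $\mathcal D$ and vanish on $\mathcal D_{\rm opt}$. By (3), we obtain $\sum_x\mu(x)\mathrm{KL}_x(M\|M^\dagger)\ge1$. So $\mu$ is feasible and $\ell\ge K_{\mathcal D}(M)$, which proves Theorem 1. ∎

## 5 A matching learner against adaptive opponents

**Theorem 2 (Exact regret).** *For every tame class $\mathcal M$, there is a deterministic learner $\Lambda$ such that, for every $M\in\mathcal M$,*
$$\mathrm{Reg}(T;M,\Lambda)=O(\log^6T)\qquad\text{and}\qquad\lim_{T\to\infty}\frac{\mathrm{Reg}(T;M,\Lambda)}{\log T}=K(M).$$

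The first bound ensures consistency on the instances where $K(M)=\infty$.

**Outline of the section.** Section 5.1 describes the learner, which is built from two routines. The first is analyzed in Section 5.2. Section 5.3 turns the definition of $K(M)$ into a plan, which Section 5.4 uses to analyze the second routine. Section 5.5 adds up the costs.

### 5.1 Description of the learner

Time is divided into epochs $k=1,2,\dots$ of lengths $n_k:=k^{11}+k^{10}+\lceil e^{k^2/2-k}\rceil$. Epoch $k$ uses the parameters
$$L:=3+\lceil\log k\rceil,\quad H:=\log L,\quad\varepsilon=\varepsilon_k:=1/H,\quad\eta:=L^{-2},\quad\delta:=L^{-5},\quad m:=\lceil k^{1/4}\rceil.$$

Each call to a routine starts with no data and has a sample size $m'$. Let $\hat M_{x,n}$ be the empirical law of the first $n$ outcomes of $x$ in the call. A pair is **known** once it has been played $m'$ times. Its estimate $\hat M_x:=\hat M_{x,m'}$ is then frozen, and defines $\hat r(x)$ and $\hat p(x)$.

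An **empirical plan** is defined as in Definition 2 with $\hat p$ in place of $p$, except that (1) is only required at known pairs. Ties are broken by a fixed rule.

**Routine Follow$(m')$.** At the start, and whenever a pair becomes known, compute an empirical plan for $\hat r$ of height $H$ whose level is maximal in $[0,1]$. Play its strategy. Signal **drift** as soon as some known pair $x$, played $n$ times, has $\|\hat M_{x,n}-\hat M_x\|>2\delta$.

We write $W_t$ for the level in force at step $t$. It is non-increasing, because constraints are only added.

**Routine Certify$(W)$.** The sample size is $m$. For $u\in\mathbb R$, let $\mathcal N(u)$ be the set of $M'\in\mathcal M$ such that:

- $M'$ has a plan of level $u$ and height $H$ for its own rewards;
- every game within distance $\varepsilon$ of $M'$ lies in $\mathcal O$.

The **rounding** of $M'$ is the family $Q_x(y):=\delta\big(1+\lfloor M'_x(y)/\delta\rfloor\big)$. Let $\mathcal Q(u)$ be the finite set of roundings of the games in $\mathcal N(u)$, and put $\mathcal Q:=\mathcal Q(W+\varepsilon)$.

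Each $Q\in\mathcal Q$ has a score $Z_Q$, initially $0$. The routine repeats the following block, and updates the set of known pairs only between blocks.

1. If $Z_Q\ge k$ for all $Q\in\mathcal Q$, **succeed** and return $W+\varepsilon$.
2. Let $\lambda$ be the probability vector on $\mathcal Q$ proportional to $\exp(-Z_Q/\sqrt k)$.
3. For known $x$, set $\tilde M_x(y):=(1-\delta)\hat M_x(y)+\delta/|\mathcal Y|$ and
$$\ell_Q(x,y):=\log\frac{\tilde M_x(y)}{Q_x(y)},\qquad\hat b(x):=\sum_Q\lambda(Q)\sum_y\hat M_x(y)\,\ell_Q(x,y).$$
For the other pairs, set $\ell_Q(x,y):=0$.
4. Find the smallest $\kappa\ge0$ such that $\hat r+\kappa\hat b$ has an empirical plan of level $W+5\eta$ and height $L^2$. Take its strategy, or any strategy if there is no such $\kappa$.
5. Play this strategy for $m$ steps, adding $\ell_Q(X_t,Y_t)$ to each $Z_Q$ at every step.

If $k^{10}$ steps are played without success, the routine **fails** and returns $1$.

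**Epoch $k$** has three phases.

1. *Estimation.* Run Follow$(m)$ for $k^{11}$ steps. Let $W$ be the level at the last step.
2. *Certification.* Run Certify$(W)$, and let $U_k$ be its output.
3. *Exploitation.* Let $j_k:=\lceil\sqrt k\rceil$ and $\bar U_k:=\max_{j_k\le j\le k}U_j$. Run Follow$(m)$ until it signals drift or its level falls below $\bar U_k-3\varepsilon_{j_k}$. If either happens, run Follow$(k^3)$ for the rest of the epoch.

**Conventions for the analysis.** Fix $M\in\mathcal M$, an initial state, an opponent and a stopping time $\tau\le T$. If $K(M)<\infty$, also fix $\kappa_0>K(M)$. The **cost** of a stretch of play is the sum of $v-r(X_t)$ over its steps $t\le\tau$.

Statements about a call hold conditionally on the preceding history, and for $k$ large enough. This threshold and all $O(\cdot)$ and $o(\cdot)$ terms depend only on $M$, $\mathcal M$ and $\kappa_0$.

In each call, we may assume that the outcomes of an available pair $x$ are read from a fresh i.i.d. sequence. Let $\zeta_x$ be the smallest $n\ge m'$ such that $\|\hat M_{x,n'}-M_x\|\le\delta$ for all $n'\ge n$. The call is **clean** if $\zeta_x=m'$ for all available $x$.

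Hoeffding's inequality and a union bound over subsets of $\mathcal Y$ give $\mathbb P(\|\hat M_{x,n}-M_x\|>\delta)\le2^{|\mathcal Y|}e^{-n\delta^2/2}$. Since $m\delta^2/\log(1/\delta)\to\infty$, summing over $n$ gives, for $m'\ge m$,
$$\mathbb P(\text{not clean})\le e^{-m'\delta^2/4},\qquad\mathbb E\zeta_x\le m'+1. \tag{4}$$
We write $\omega:=e^{-m\delta^2/4}$, which decays faster than any power of $k$.

### 5.2 Exploitation: A nearly optimal plan is optimal

A step $t$ of Follow is **regular** if drift has not been signalled before it and $W_t\ge v-\gamma/2$, with $\gamma$ from Lemma 2. The regular steps form an initial segment of the call.

**Lemma 6.** *Consider a call to Follow$(m')$ with $m'\ge m$, ended at any bounded stopping time.*

*(a) If the call is clean, it never signals drift and $W_t\ge v-\eta$ throughout. In particular, all its steps are regular.*

*(b) We have $\ \mathbb E\sum_{t\text{ regular}}\big[v-r(X_t)+(W_t-v-\eta)_+\big]\le O(m')$.*

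*Proof.* (a) The absence of drift follows from the triangle inequality. By Lemmas 1 and 2, $M$ has a plan of level $v$ and height $C\le H$. In a clean call, it is an empirical plan of level $v-(1+H)\delta\ge v-\eta$.

(b) The regular steps split into at most $|\mathcal X|+1$ segments on which the plan is constant. Consider one, with strategy $\pi$ and level $W_t$. Let $\mathcal X'$ be the set of known pairs that can be played under $\pi$ and satisfy $\|\hat M_x-M_x\|\le3\delta$.

In the true game, (1) holds on $\mathcal X'$ at level $W_t-3(1+H)\delta\ge W_t-\eta\ge v-\gamma$. By Lemma 2, it also has a solution with values in $[0,C]$ at level
$$w:=\max(v,W_t-\eta)=v+(W_t-v-\eta)_+.$$
We apply Lemma 3 to this solution on each segment.

It remains to count the plays outside $\mathcal X'$. A pair is played $m'\le\zeta_x$ times while unknown. If its frozen estimate is off by more than $3\delta$, drift is signalled no later than at its $\zeta_x$-th play. The total count is thus at most $\sum_x\zeta_x$, whose mean is $O(m')$ by (4). ∎

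### 5.3 Navigation: One plan for all traps

For a rounding $Q$ and a pair $x$ available in $M$, let $J_Q(x):=\mathrm{KL}(M_x\|Q_x)$. If $Q$ is the rounding of $M'$, then
$$\tfrac12\|M_x-M'_x\|^2-5|\mathcal Y|\delta\ \le\ J_Q(x)\ \le\ L. \tag{5}$$
The upper bound follows from $Q_x\ge\delta$. For the lower bound, if $M'_x=0$ then $J_Q(x)\ge\log\frac1{|\mathcal Y|\delta}\ge\frac12$. Otherwise $Q_x$ has mass $q\in[1,1+|\mathcal Y|\delta]$, and $\|Q_x/q-M'_x\|\le2|\mathcal Y|\delta$. The bound then follows from $J_Q(x)=\mathrm{KL}(M_x\|Q_x/q)-\log q$ and Pinsker's inequality.

**Lemma 7.** *Assume $K(M)<\kappa_0$. For $k$ large and every probability vector $\lambda$ on $\mathcal Q(v+\varepsilon/2)$, the reward $r+\kappa_0J_\lambda$, where $J_\lambda:=\sum_Q\lambda(Q)J_Q$, has a plan in $M$ of level $v+10\eta$ and height $L^2$.*

*Proof.* By Lemma 1, it is enough to prove $g_{\mathcal D}(r+\kappa_0J_\lambda)\ge v+10\eta$ for each of the finitely many traps. The height can then be taken $O(L)\le L^2$ by Lemma 2(a) and (5). If $\mathcal D$ is not optimal, the inequality holds because $g_{\mathcal D}(r)>v$ and $J_\lambda\ge-5|\mathcal Y|\delta$.

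Let $\mathcal D$ be optimal. Pick a feasible $\mu$ for $K_{\mathcal D}(M)$ with cost $c_0<\kappa_0$. Since $\mathcal D$ is communicating, we may add a small invariant measure and assume that $\mu>0$ on $\mathcal D$. Pick $\beta\in(c_0/\kappa_0,1)$, and an invariant measure $\mu^*$ of cost zero with $\mu^*\ge1$ on $\mathcal D_{\rm opt}$. Put $\mu_k:=\mu+L\mu^*$. We claim that, for $k$ large,
$$\mu_k\cdot J_Q\ge\beta\qquad\text{for all }Q\in\mathcal Q(v+\varepsilon/2). \tag{6}$$

Suppose that, for infinitely many $k$, (6) fails for the rounding $Q^k$ of some $M^k\in\mathcal N(v+\varepsilon/2)$. Since $\delta\|\mu_k\|\to0$, inequality (5) gives $\|M_x-M^k_x\|\le2/\sqrt L$ on $\mathcal D_{\rm opt}$. By Lemma 5, there is $\check M^k\in\mathcal G$ that equals $M$ on $\mathcal D_{\rm opt}$ and satisfies
$$\|\check M^k-M^k\|=O(L^{-\alpha/2})=o(H^{-2}).$$
This distance is eventually below $\varepsilon<1$. So $\check M^k$ is a game with the same available pairs as $M^k$, and it lies in $\mathcal O$, hence in $\mathcal M$.

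The plan of $M^k$ has level $v+\varepsilon/2-(1+H)\,o(H^{-2})>v$ in $\check M^k$, so $v(\check M^k)>v$ by Lemma 1. Thus $\check M^k$ is either confusing, or has infinite divergence at some pair of $\mathcal D$. In both cases
$$\sum_{x\in\mathcal D}\mu(x)\mathrm{KL}_x(M\|\check M^k)\ge1.$$
Along a subsequence, $\check M^k$ and $Q^k$ converge to the same limit. By continuity of the divergence, $\lim\mu\cdot J_{Q^k}\ge1$. Since $L\mu^*\cdot J_{Q^k}\ge-o(1)$ by (5), this contradicts $\mu_k\cdot J_{Q^k}<\beta$. The claim is proved.

The measure $\mu_k$ has cost $c_0$ and mass $O(L)$. Using (6) and $\eta=L^{-2}$,
$$g_{\mathcal D}(r+\kappa_0J_\lambda)\ge v+\frac{\kappa_0\beta-c_0}{\|\mu_k\|}\ge v+10\eta.\qquad∎$$

### 5.4 Exploration: Certifying an upper bound on the value

**Lemma 8.** *Consider the call to Certify$(W)$ in epoch $k$.*

*(a) For every $W$, we have $\mathbb P(U_k<v)\le e^{-k}$.*

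*(b) If $K(M)<\kappa_0$ and $v-\eta\le W\le v+2\eta$, then*
$$\mathbb E[\text{cost of the call}]+k^9\,\mathbb P(\text{the call fails by time }\tau)\le\kappa_0k+o(k).$$

Part (b) allows the opponent to make failure likely, but then the cost is very negative.

*Proof.* (a) The event $U_k<v$ requires $W+\varepsilon<v$ and a success. If $W+\varepsilon<v$, then $M\in\mathcal N(W+\varepsilon)$, because $M$ has a plan of level $v$ and height $C\le H$ and $\mathcal O$ is open. The rounding $Q$ of $M$ satisfies $Q\ge M$, so at known pairs
$$\sum_yM_x(y)\,e^{\ell_Q(x,y)}\le\sum_y\tilde M_x(y)=1.$$
Hence $e^{Z_Q}$ is a non-negative supermartingale, whatever the opponent does. It reaches $e^k$ with probability at most $e^{-k}$.

(b) Call a block *accurate* if, at its start, all known pairs satisfy $\|\hat M_x-M_x\|\le\delta$. Accurate blocks form an initial segment, and all blocks of a clean call are accurate.

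*Step 1: the plan of an accurate block.* Let
$$b(x):=\sum_Q\lambda(Q)\sum_yM_x(y)\,\ell_Q(x,y),$$
which vanishes at unknown pairs. We have $|\ell_Q|\le\log(2|\mathcal Y|/\delta)\le L$. At known pairs,
$$|b-\hat b|\le\delta L,\qquad 0\le J_\lambda-b=\mathrm{KL}(M_x\|\tilde M_x)=O(\delta),$$
where the last bound uses $\tilde M_x(y)\ge M_x(y)-2\delta$. In particular, $b\ge-O(\delta)$ everywhere by (5).

Since $W+\varepsilon\ge v+\varepsilon/2$, we have $\mathcal Q\subseteq\mathcal Q(v+\varepsilon/2)$, and Lemma 7 applies to $\lambda$. Passing from $(r+\kappa_0J_\lambda,p)$ to $(\hat r+\kappa_0\hat b,\hat p)$ lowers the level of its plan by $O(\delta L^2)\le\eta$. The resulting level is at least $v+9\eta\ge W+5\eta$. So the routine finds some $\kappa\le\kappa_0$.

Now take the plan chosen by the routine. Passing back from $(\hat r+\kappa\hat b,\hat p)$ to $(r+\kappa b,p)$, and then raising $\kappa$ to $\kappa_0$, again loses $O(\delta L^2)\le\eta$. Therefore, at every known pair that can be played in the block,
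$$r(x)+\kappa_0b(x)+p(x)h\ge h(s)+v+3\eta. \tag{7}$$

*Step 2: cost against information.* Let $n$ be the number of steps $t\le\tau$ in accurate blocks. The sums below run over these steps. There are at most $n/m+1$ such blocks, and each pair is played at most $2m$ times while unknown. Apply Lemma 3 to (7) in each block. Since $L^2\le\eta m$,
$$\mathbb E\sum_t\big(v-r(X_t)\big)+2\eta\,\mathbb En\le\kappa_0\,\mathbb E\sum_tb(X_t)+O(mL^2). \tag{8}$$

*Step 3: the total information.* We may assume $\mathcal Q\ne\emptyset$, since otherwise the call succeeds at once. Consider
$$\Phi:=-\sqrt k\,\log\Big(\frac1{|\mathcal Q|}\sum_Qe^{-Z_Q/\sqrt k}\Big).$$
It starts at $0$ and is at most $\min_QZ_Q+\sqrt k\log|\mathcal Q|$. A block is only started when $\min_QZ_Q<k$, and $\log|\mathcal Q|=O(\log L)$. So $\Phi\le k+mL+O(\sqrt k\log L)=k+o(k)$ at all times.

Over the first $i\le m$ steps of a block, each score moves by at most $iL$. By Hoeffding's lemma under $\lambda$, the increase of $\Phi$ over these steps is at least
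$$\sum_t\sum_Q\lambda(Q)\ell_Q(X_t,Y_t)-\frac{i^2L^2}{2\sqrt k}.$$
The subtracted term is at most $\eta i/\kappa_0$, because $m=O(k^{1/4})$. Summing over blocks and taking expectations,
$$\kappa_0\,\mathbb E\sum_tb(X_t)\le\kappa_0k+o(k)+\eta\,\mathbb En.$$
Together with (8), this gives $\mathbb E\sum_t(v-r(X_t))+\eta\,\mathbb En\le\kappa_0k+o(k)$.

If a clean call fails by time $\tau$, then $\eta n=\eta k^{10}\ge k^9$. Calls that are not clean add at most $(k^{10}+k^9)\omega=o(1)$. ∎

### 5.5 Obstruction: The opponent pays for loose certificates

*Proof of Theorem 2.* Assume first that $K(M)<\kappa_0$. Let $p_k$ be the probability that $U_k$ is returned by time $\tau$ and exceeds $v+2\varepsilon_k$.

*Estimation and certification.* Let $q$ be the probability that the estimation phase is completed by time $\tau$ with $W>v+2\eta$. Since $W_t\ge W$ during that phase, Lemma 6 bounds its expected cost by
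$$O(m)+k^{11}\omega-\eta k^{11}(q-\omega).$$
Add to the cost of certification a penalty $k^9$ on the event that defines $p_k$. This penalized cost is at most $2k^{10}$, and it is zero unless estimation is completed. There are three cases.

- The case $W<v-\eta$ has probability at most $\omega$, by Lemma 6(a).
- The case $W>v+2\eta$ contributes at most $2k^{10}q\le\eta k^{11}q$.
- Otherwise a success returns $W+\varepsilon\le v+2\varepsilon$, so the penalty requires a failure and Lemma 8(b) applies.

The expected cost of the first two phases is therefore at most
$$\kappa_0k+o(k)-k^9p_k. \tag{9}$$

*Exploitation.* Applying Lemma 8(a) in successive epochs,
$$\mathbb P(\bar U_k<v)\le\exp\Big(-\sum_{j=j_k}^kj\Big)\le e^{-k^2/2+k/2}.$$
This event contributes at most $n_ke^{-k^2/2+k/2}=o(1)$.

Suppose that $\bar U_k\ge v$. Since $3\varepsilon_{j_k}\le\gamma/2$, all steps of the first call are regular, and its expected cost is at most $O(m)$ by Lemma 6(b). If the second call takes place, Lemma 6 and (4) bound its expected cost by
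$$O(k^3)+n_ke^{-k^3\delta^2/4}=O(k^3).$$
By Lemma 6(a), the second call only takes place if the first is not clean or if $\bar U_k>v+2\varepsilon_{j_k}$. As $\varepsilon_j$ is non-increasing, the latter event requires $U_j>v+2\varepsilon_j$ for some $j\in[j_k,k]$. The expected cost of exploitation is thus at most
$$O(m)+O(k^3)\sum_{j=j_k}^kp_j. \tag{10}$$

*Summation.* Let $k_T$ be the epoch that contains step $T$. From $T\ge n_{k_T-1}$ we get $k_T^2/2\le(1+o(1))\log T$.

Sum (9) and (10) over $k\le k_T$. The finitely many epochs where they may fail contribute $O(1)$. The term $p_j$ appears in (10) only for $k\le j^2$, so its total coefficient is at most $O(j^8)-j^9$, which is negative for $j$ large. We obtain
$$\mathbb E\sum_{t\le\tau}(v-R_t)\le O(1)+\sum_{k\le k_T}\big(\kappa_0k+o(k)\big)\le(\kappa_0+o(1))\log T,$$
uniformly over the initial state, the opponent and $\tau$. Letting $\kappa_0\downarrow K(M)$ gives $\limsup_T\mathrm{Reg}(T;M,\Lambda)/\log T\le K(M)$.

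Finally, let $K(M)$ be arbitrary. Lemmas 6 and 8(a) do not involve $\kappa_0$, so the three phases cost at most $O(m)$, $k^{10}$ and $O(k^3)$ in expectation. The regret is $O(k_T^{11})=O(\log^6T)$. Hence the learner is consistent, and Theorem 1 gives the matching lower limit. ∎

## 6 Instantiation of the bound in classical settings

### 6.1 Example: Communicating and weakly communicating MDPs

A communicating MDP has a single trap. Its optimal pairs are those of Boone and Maillard, and the cost of an invariant measure equals its weighted sum of Bellman gaps (Boone and Maillard, 2025, Section 6.4).

Their confusing models are required to share no optimal policy with $M$. Given the other two conditions of Definition 5, this is equivalent to $v(M^\dagger)>v(M)$. Indeed, a recurrent class of an optimal policy of $M$ still has gain $v(M)$ in $M^\dagger$. If the two values are equal, the policy that is uniform on optimal pairs where they exist, and uniform elsewhere, is optimal in both models.

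So (2) is their constant, and Theorem 2 shows that it is attained in every tame class.

**Discussion.** A weakly communicating MDP also has a single trap, its communicating part, and Lemma 4 applies. The same program, written on that part, is therefore the exact constant. This settles the weakly communicating extension conjectured by Boone and Maillard. The constant can be infinite when supports are unknown, in line with the impossibility result of Fruit, Pirotta and Lazaric (2018).

### 6.2 Example: Opponents with an unknown repertoire

The value is a weak benchmark when the opponent plays poorly. Unavailable pairs give a stronger one.

Let $\mathcal G$ be a product or compact semi-algebraic set of games in which all pairs are available. A **repertoire** $B$ is a set of opponent's pairs, with at least one at each of her states. Let $M^B$ be $M$ with her other pairs made unavailable. A positional strategy $\sigma$ is a minimal repertoire. Put
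$$\bar{\mathcal G}:=\{M^B:M\in\mathcal G,\ B\text{ repertoire}\},\qquad\mathcal G^\sigma:=\{M^\sigma:M\in\mathcal G\}.$$

**Corollary 9.** *There is a single learner such that, for all $M\in\mathcal G$, all $B$ and all opponents who only use $B$,*
$$\mathbb E\sum_{t=1}^TR_t\ge T\,v(M^B)-\big(K(M^B;\bar{\mathcal G})+o(1)\big)\log T,$$
*and the shortfall is $O(\log^6T)$ even if the constant is infinite.*

*Moreover, let $\sigma$ be positional. Assume that $M^\sigma$ is a communicating MDP, or that it is weakly communicating and all games in $\mathcal G$ have the same transition supports. Then $v(M^\sigma)$ is the gain of a best response to $\sigma$, and*
$$K(M^\sigma;\bar{\mathcal G})=K(M^\sigma;\mathcal G^\sigma).$$

*Proof.* The class $\bar{\mathcal G}$ is tame. In the product case, we add $0$ to the opponent's factors. In the semi-algebraic case, it is a finite union of linear images of $\mathcal G$. Theorem 2 gives the first claim.

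For the second, let $\mathcal D$ be the unique trap of $M^\sigma$, and let $N^B\in\bar{\mathcal G}$ be confusing for it. Under either assumption, $\mathcal D$ is a trap of $N^B$ and is the only trap of $N^\sigma$. Hence $v(N^\sigma)\ge v(N^B)>v(M^\sigma)$. So $N^\sigma$ is confusing, with the same divergences on $\mathcal D$. The two programs have the same constraints. ∎

**Discussion.** Against such a $\sigma$, the learner matches the lower bound for a learner that is told $\sigma$ in advance and faces an ordinary MDP. Being prepared for every other opponent costs nothing at first order.

### 6.3 Example: Game trees

Consider a known tree with all leaves at depth $d$. Internal nodes belong to either player and pay nothing. A leaf $z$ pays a Bernoulli reward of unknown mean $\theta_z\in[0,1]$ and leads back to the root. If $V$ is the minimax value of the tree, then $v=V/(d+1)$ from every state.

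**Corollary 10.** *If $V<1$, then $K(M)=F(\mathrm{root})$, where $F$ is the sum over children at the learner's nodes, the maximum over children at the opponent's nodes, and at leaves*
$$F(z)=\begin{cases}(V-\theta_z)/\mathrm{kl}(\theta_z,V)&\text{if }\theta_z<V,\\ 0&\text{if }\theta_z=V,\\ -\infty&\text{if }\theta_z>V.\end{cases}$$
*If the repertoire $B$ is unknown, $K(M^B;\bar{\mathcal G})$ is given by the same formula on the tree restricted to $B$, provided that its value is below $1$.*

*Proof.* A trap is a subtree that contains the root, all children of its learner's nodes, and one child of each of its opponent's nodes. It is optimal exactly when all its leaves have $\theta_z\le V$. Its invariant measures correspond to arbitrary weights $\mu_z\ge0$ on its leaves, with cost $\sum_z\mu_z(V-\theta_z)$.

In either class, a confusing game must raise above $V$ some leaf of the trap with $\theta_z<V$. So the weights $\mu_z=1/\mathrm{kl}(\theta_z,V)$ on these leaves are feasible.

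Conversely, raise one such leaf slightly above $V$, and set all leaves outside the trap to $1$. The learner secures more than $V$ by heading for that leaf, so this game is confusing. Hence these weights are also necessary.

Thus $K_{\mathcal D}(M)$ is the sum of $F$ over the leaves of $\mathcal D$, and the recursion maximizes this sum over optimal traps. ∎

**Discussion.** In a $b$-ary tree of even depth with alternating moves, at most $b^{d/2}$ of the $b^d$ leaves contribute to $K(M)$. This is the square root saving of alpha-beta pruning (Knuth and Moore, 1975). Here it holds although the opponent decides which replies the learner sees.

For $d=2$, with $\Delta_{ab}:=V-\theta_{ab}$ and an empty maximum equal to zero,
$$K(M)=\sum_a\ \max_{b:\,\Delta_{ab}>0}\frac{\Delta_{ab}}{\mathrm{kl}(\theta_{ab},V)}\ \le\ \sum_a\ \max_{b:\,\Delta_{ab}>0}\frac1{2\Delta_{ab}}.$$
The bound of Ito et al. (2026) for Maximin-UCB has order $\sum_a\sum_{b:\Delta_{ab}>0}\log T/\Delta_{ab}$. The inner sum is a real cost of that algorithm, as the following example shows.

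Take two rows and $b$ columns, with means $1/2$ in the first row and $0$ in the second. Let the opponent cycle through the columns separately for each row; she can do so because the algorithm is deterministic. Suppose that the first row is played at least $T/2$ times, since otherwise the regret is linear. With probability tending to one, its index is below $3/4$ at its last play. Some entry of the second row then has an index below $3/4$ too. The bonus after $N$ samples is at least $\sqrt{4\log T/N}$, so this entry has $N\ge7\log T$, and all others in that row have at least $N-1$ samples. The regret is eventually at least $3b\log T$, whereas $K(M)=1/(2\log2)$ for every $b$.

## 7 Conclusion and future work

We have determined the optimal logarithmic regret of finite turn-based stochastic games. The constant is that of the hardest optimal trap, so the one-player theory of Boone and Maillard describes the two-player problem once the right opponent is fixed. Attaining it took a different method, in which the learner certifies the value and treats information as a reward.

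**Efficiency.** The learner of Section 5 manipulates a large set of alternatives, and its $o(\log T)$ term is not practical. Corollary 10 suggests that much simpler optimal learners exist for trees.

**Extensions.** Lemma 2(b) relies on there being finitely many positional strategies. It has no analogue for the mixed value of a game with simultaneous moves, which our results do not cover. When the value depends on the initial state, we only compete with its minimum. Stronger benchmarks for such games, and infinite reward sets, are not treated here.

## A Supplementary proofs for the preliminaries

We use three classical results.

- **Kohlberg (1980).** If $\mathcal T:\mathbb R^n\to\mathbb R^n$ is piecewise affine and non-expansive for some norm, there are vectors $h,g$ with $\mathcal T(h+tg)=h+(t+1)g$ for all $t\ge0$.
- **Hoffman (1952).** For each matrix $A$ there is a constant $c_A$ with the following property. Whenever $\{z:Az\le b\}$ is non-empty, every point $z_0$ is within distance $c_A\|(Az_0-b)_+\|$ of it.
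- **Łojasiewicz's inequality** (Bochnak, Coste and Roy, 1998, Corollary 2.6.7). If $\varphi,\psi$ are continuous semi-algebraic functions on a compact semi-algebraic set and $\psi$ vanishes wherever $\varphi$ does, then $|\psi|\le c|\varphi|^\alpha$ for some $c,\alpha>0$.

*Proof of Lemma 1.* Let $(\pi,h)$ be a plan of level $w$, and let $\mathcal D$ be a trap. Integrating (1) against a stationary law of $\pi$ in $\mathcal D$ gives $w\le g_{\mathcal D}(f)$. So no plan has a level above $v(M,f)$.

Let $(\mathcal Th)(s)$ be the maximum of $f(x)+p(x)h$ over the available pairs at $s$ if $s$ belongs to the learner, and the minimum otherwise. This map is piecewise affine and non-expansive for the supremum norm. Take $h,g$ from Kohlberg's theorem. Then $\mathcal T^n(0)/n\to g$, so $g$ is the vector of mean-payoff values. Put $w:=\min g$. Since $\mathcal Th\ge h+w$, the function $h$ and a greedy strategy form a plan of level $w$.

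Choose a positional strategy $\sigma$ of the opponent that attains the minima in $\mathcal T(h+tg)$ for all large $t$. Every pair $x=(s,a)$ that can be played under $\sigma$ satisfies
$$f(x)+p(x)h+t\,p(x)g\le h(s)+(t+1)g(s)\qquad\text{for all large }t.$$
Thus $p(x)g\le g(s)$, and the set $\{g=w\}$ is closed under these pairs. On this set, the inequality reads $f(x)+p(x)h\le h(s)+w$. A minimal non-empty closed subset of it carries a trap $\mathcal D$, and integrating the inequality gives $g_{\mathcal D}(f)\le w$. Hence $w=v(M,f)$. ∎

*Proof of Lemma 2.* There are finitely many sets $\mathcal X'$. For (a), apply Hoffman's bound at the point $h=0$, and add a constant to the resulting solution to make it non-negative.

For (b), the set of solvable levels is the projection of a polyhedron. It is therefore of the form $(-\infty,w_{\mathcal X'}]$, or all of $\mathbb R$. Take $\gamma>0$ smaller than every positive difference $v(M)-w_{\mathcal X'}$. ∎

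*Proof of Lemma 4.* For $f=r$, the vector $g$ above is constant, so $\mathcal Th=h+v(M)$. Given an opponent and a stopping time $\tau$, let her switch after step $\tau$ to a strategy that is greedy for $h$. All later pairs satisfy $r(x)+p(x)h\le h(s)+v(M)$. So the steps $\tau+1,\dots,T$ contribute at least $\min h-\max h$ to the expected regret. ∎

*Proof of Lemma 5.* If $\mathcal G$ is a product, replace $M'_x$ by $M_x$ for $x\in\mathcal X'$.

Otherwise, the set of elements of $\mathcal G$ that equal $M$ on $\mathcal X'$ is non-empty, compact and semi-algebraic. Let $\psi$ be the distance to this set, and let $\varphi(M'):=\max_{x\in\mathcal X'}\|M'_x-M_x\|$. The result is Łojasiewicz's inequality on $\mathcal G$. ∎
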